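# A HOMOGENEOUS GIBBSIAN IMAGE MODEL WHOSE LIKELIHOOD IS HARD TO ESTIMATE AT FIXED TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a homogeneous planar Gibbs random field whose partition function is hard to approximate, although the only input is the size of the grid. The field has nearest-neighbor interactions, a fixed boundary value, and a very large but finite number of gray levels. Hardness holds at every sufficiently low fixed temperature, and it survives every sufficiently small change of the local transfer function. For rational weights, we show that the likelihood on $N\times N$ grids can be estimated in polynomial time, even within a factor $\exp(N^c)$ for a fixed small $c>0$, if and only if every $\#\mathrm P$ function with unary input has a fully polynomial randomized approximation scheme. This would imply $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$. We also show that, under an exponential-time hypothesis for nondeterministic exponential time, no estimator on $M\times N$ grids with $M\le N$ reduces the $\exp(O(M))$ cost of the transfer matrix to $\exp(M^{1-\delta})$.

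## 1. INTRODUCTION

The likelihood of a Gibbs random field (GRF) image is known only up to its partition function. Potamianos and Goutsias [1] analyzed two Monte Carlo schemes for estimating this constant for homogeneous fields. They expressed the sample size as an exponential in the number of sites, and looked for a sampling distribution that keeps the exponent small at all temperatures. Their work raises a basic question: does every homogeneous GRF admit *some* efficient likelihood estimator?

The ferromagnetic Ising model does [2]. The usual inapproximability theorems, such as [3], do not settle the question, because they encode the hard instance in a graph. For a fixed homogeneous GRF, the input is only the pair $(M,N)$. The closest earlier result is due to Gottesman and Irani [4], who showed that tiling an $N\times N$ square with a fixed tile set is NEXP-complete. Aharonov and Irani [5] proved hardness of the ground energy density, and Kohler and Cubitt [6] constructed translation-invariant universal Hamiltonians with adjustable parameters. These constructions rely on ground states or low-energy states. At a fixed positive temperature, the tiling rules fail at a positive density of sites, and a single failure can falsify a computation. We know of no published result that overcomes this in the plane.

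In this paper, we show that the answer is negative, under standard complexity assumptions. Under a stronger assumption, we determine the best possible exponent of the running time.

Error correction alone is not enough for this purpose. The total weight of small thermal defects depends on the data being stored, and this bias, which grows like an area, can exceed the cost of cheating. We therefore hide the data from each single defect by secret sharing. The weight of isolated defects then becomes a constant and can be cancelled exactly. Only groups of two or more defects reach the next scale.

Several ingredients are borrowed. Self-simulating tile sets are due to Durand, Romashchenko and Shen [7], following Gács [8]. Our masking adapts private circuits [9] and the random relabeling of zero-knowledge proofs [10]. That local indistinguishability gives stability is familiar from topological order [11], and summing out small defects scale by scale is in the spirit of [12]. Stability of order at positive temperature, as opposed to the cost of computing partition functions, is studied in [13] in four dimensions and in [14] in two.

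In Section 2, we fix notation and state our results. In Section 3, we construct the model. In Section 4, we derive an exact representation of its partition function at every scale. In Section 5, we use this representation to prove the results, and in Section 6 we discuss their scope.

## 2. THE LIKELIHOOD FUNCTION AND ITS COMPLEXITY

Let $\Lambda$ be a grid with $M$ rows and $N$ columns, and let $E$ be a set of $R$ gray levels containing a value $0$. We put $h_{ij}=0$ outside $\Lambda$. As in [1], a *local transfer function* (LTF) $\sigma:E^4\to(0,\infty)$ defines a homogeneous GRF by

$$A(\mathbf h)=\prod_{(i,j)\in\Lambda}\sigma(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}),\qquad Z(M,N)=\sum_{\mathbf h}A(\mathbf h),\qquad \pi(\mathbf h)=\frac{A(\mathbf h)}{Z(M,N)}.\tag{1}$$

Since $A$ is explicit, estimating the likelihood of a prescribed image, such as a constant one, is equivalent to estimating $Z$. An algorithm *estimates $Z$ within a factor $K$* if its output lies in $[Z/K,KZ]$ with probability at least $3/4$.

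We shall construct a set $E$, an integer-valued nearest-neighbor energy $u$ on $E^4$, and constants $T_0,\eta>0$. Our results hold for every LTF in the open set

$$\mathcal O=\{\exp(-u/T+\psi):\ 0<T\le T_0,\ \ \psi:E^4\to\mathbb R,\ \ \max|\psi|<\eta\}.\tag{2}$$

The first theorem shows that four values of $Z$ reveal the number of solutions of an arbitrary problem with a short description.

**Theorem 1:** There is a constant $c_0$ with the following property. Fix a deterministic Turing machine $\mathcal M$. Let $z$ be a binary string, and let $p\le S\le J$ be integers with $|z|\le\log_2J\le S$ and $J$ sufficiently large. Suppose that $\mathcal M$ uses at most $S$ tape cells and $J$ steps on every input $(z,w)$, $w\in\{0,1\}^p$, and let $g$ be the number of accepted $w$. Then one can compute, in time polynomial in $J$, four grid sizes $(M_r,N_r)$, $0\le r\le3$, with $M_r\le N_r\le J^{c_0}$, such that for every $\sigma\in\mathcal O$,

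$$\frac{Z(M_0,N_0)\,Z(M_2,N_2)^3}{Z(M_1,N_1)^3\,Z(M_3,N_3)}=(1+g)(1+\xi),\qquad|\xi|\le1/J.\tag{3}$$

The grids can be chosen to be squares. Alternatively, they can be chosen with $M_r\le S\exp(O((\log\log J)^2))$.

Recall that $\#\mathrm P_1$ is the class of $\#\mathrm P$ functions whose input is an integer written in unary [15]. An FPRAS is a randomized algorithm that achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. BPEXP denotes bounded-error randomized time $2^{\mathrm{poly}(m)}$, where $m$ is the input length.

**Theorem 2:** There is a $c>0$ such that, for every rational $\sigma\in\mathcal O$, the following are equivalent:

(a) $Z(N,N)$ can be estimated within a factor $\exp(N^c)$ in time polynomial in $N$.

(b) Every function in $\#\mathrm P_1$ has an FPRAS.

(c) For every set of gray levels and every rational LTF, $Z(M,N)$ has an FPRAS, with $M,N$ given in unary.

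Each of these statements implies $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$.

The transfer matrix computes $Z(M,N)$ exactly in $NR^{O(M)}$ arithmetic operations. To show that this exponent is optimal, we use the following analogue of the exponential-time hypothesis:

$$\text{for every }\delta>0,\qquad \mathrm{NTIME}(2^m)\not\subseteq\mathrm{BPTIME}\big(2^{2^{(1-\delta)m}}\big).\tag{H}$$

**Theorem 3:** Assume (H), and let $\sigma\in\mathcal O$ and $0<\delta<1$. No randomized algorithm estimates $Z(M,N)$ within a factor $\exp(M^{1-\delta})$, for all $M\le N$, in time $\exp(O(M^{1-\delta}))N^{O(1)}$.

This limits every importance sampling scheme of the kind studied in [1]. Let $P$ be a family of positive distributions that one algorithm can sample and evaluate in polynomial time. Examples are mutually compatible GRF's and autoregressive models with efficiently computable conditionals. In the notation of [1], let $\exp(MND_{IS}(\pi,P))=\sum_{\mathbf h}\pi(\mathbf h)^2/P(\mathbf h)$.

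**Corollary 1:** Assume (H), and let $\sigma\in\mathcal O$ be rational. For every such family $P$ and every $0<\delta<1$, we have $MND_{IS}(\pi,P)>M^{1-\delta}$ on grids with $M\le N$ and arbitrarily large $M$.

## 3. A HOMOGENEOUS GRF MODEL BUILT FROM TILES

A *tile set* is a finite set whose elements carry a color on each of their four sides. The color $\#$ is reserved for the border. A *tiling* of $D\subseteq\Lambda$ places a tile at every site of $D$, so that adjacent tiles agree on their common side, and a side has color $\#$ exactly when it lies on the border of $\Lambda$.

For $\ell=(\ell',\ell'')$, the *stretch* $\Theta^\ell$ of a tile set $\Theta$ is obtained by cutting every tile into $\ell'\times\ell''$ pieces. Each piece records the tile and its own position in it. Inner sides receive colors that force the neighboring pieces. An outer side receives the color of the tile together with its position along that side, except that $\#$ remains $\#$.

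We shall choose integers $C_1$, $C_2$ and $k_0$ below. For $k\ge0$, put

$$\nu_k=2^{k_0+\lfloor k/C_2\rfloor},\qquad q_k=\nu_k^{3C_1},\qquad Q_k=2^{\nu_k+1},\tag{4a}$$

$$\lambda_0=(1,1),\qquad \ell_k=64\lambda_k,\qquad \lambda_{k+1}=(q_k\ell_k',\,Q_k\ell_k'').\tag{4b}$$

The first component of each pair is a height, and the second is a width. We define tile sets $\Theta_k$, and write $\hat\Theta_k=\Theta_k^{(64,64)}$ and $X_k=\Theta_k^{\ell_k}=\hat\Theta_k^{\lambda_k}$. In a tiling by $X_k$, the $\ell_k'\times\ell_k''$ sites that form one tile of $\Theta_k$ are called a *block*. The set $\Theta_k$ consists of *work tiles* and *circuit tiles*. The two kinds share no color other than $\#$.

**Work tiles.** Fix a one-tape machine $\mathcal U$ whose head sweeps the entire tape, alternately down and up. It starts with a string $w$ on one track and an integer $b$, in binary, on another. It accepts $w=0$ in its first sweep. If $4\nmid b$, it accepts nothing else. If $4\mid b$, it reads a self-delimiting description of a triple $(\mathcal M,z,p)$ from the low-order bits of $b/4$. It then accepts a nonzero $w$ if $w=1w'0\cdots0$, with $|w'|=p$, and a simulation shows that $\mathcal M$ accepts $(z,w')$. Acceptance is permanent.

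A *header* is a pair $(a,b)$ with $16\le b\le2^{\nu_k}$ and $1+\log_2b\le a\le2^{\nu_k^2}$. Put $t=\lfloor\sqrt b\rfloor$. The work tiles with this header draw an $a\times b$ space-time diagram of $\mathcal U$, with one sweep per column and with $\#$ on its outer sides.

Each tile stores the header, its coordinates $(i,j)$, a bit $w_i$, the symbol read, and the state on entry. We require $w_i=0$ for $i>t$. The colors pass the header and coordinates in all directions, the bit along the row, and the written symbol to the right. They pass the state along the sweep, and to the right at the end of a sweep.

The columns are grouped into *rounds* of $t$ columns each. At the start of every round, the machine is reset to its initial configuration on $(w,b)$. Every complete round must end in acceptance. Let $f(a,b)\ge1$ be the number of strings $w$ that pass this test.

**Circuit tiles.** We write tiles and colors of $\hat\Theta_k$ as strings of $\nu_k^3$ bits. Suppose, for now, that a program $\Pi$ does the following within $\nu_k^{C_1}$ steps of a fixed universal machine. Given $k$ and a string, it decides whether the string is a tile of $\hat\Theta_k$. It also outputs the four colors of the tile, and four bits indicating which of them are $\#$.

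Convert the computation table of $\Pi$ at level $k+1$ into a circuit of NAND gates, with distinct wires for all output bits. Regard the values of the wires as elements of $\mathbb F_3$. Given four *flags* $\beta_1,\dots,\beta_4\in\{0,1\}$, impose the following *tests*:

- $y\ne2$ for every wire $y$.
- $y_1+y_2+2y_3\ne1$ and $y_1+y_3\ne0$ for every gate $y_3=\mathrm{NAND}(y_1,y_2)$.
- $y\ne1-\beta$ for every wire required to have the value $\beta$. These are the constant wires, the acceptance bit, and the four border bits, which must equal the flags.

The solutions correspond bijectively to the tiles of $\hat\Theta_{k+1}$ whose $\#$ sides are given by the flags. Every test has the form $\alpha(y)\ne0$, where $\alpha$ is a nonconstant affine function of at most three wires.

We now mask this system. Replace each wire $y$ by three *shares* $y^1,y^2,y^3\in\mathbb F_3$, whose sum represents $y$. Let $\alpha^1=\alpha$, and let $\alpha^2=\alpha^3$ be the linear part of $\alpha$. For each test, introduce variables $e,v^1,v^2,v^3\in\mathbb F_3$ and the four constraints

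$$v^r=e\,\alpha^r(y^r)\quad(r=1,2,3),\qquad v^1+v^2+v^3\ne0.\tag{5}$$

These can be satisfied exactly when $e=\pm1$ and the test holds. Repeating variables if necessary, we give every constraint five *slots*. The shares of the bits of a side's color are the *ports* of that side.

We draw this system in a $q_k\times Q_k$ array, using only rows and columns whose indices are multiples of three and which are at distance at least three from the edges. The drawing consists of segments labeled by variables.

- Each variable receives a row and a column, with the ports of the left and top sides coming first. Its horizontal segment spans all used columns. Its vertical segment spans all used rows except a special top row.
- Each constraint receives five consecutive used columns, labeled by the variables in its slots and spanning all used rows. In the special row, a *bar* joins these five columns.
- The $n$-th left port and the $n$-th right port share an additional row. One segment of this row runs from the left edge to the column of the first variable. Another runs from the column of the second variable to the right edge. Top and bottom ports are treated in the same way.

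A circuit tile stores its position in the array, the four flags, and the values of the segments through it. Where two segments with the same label meet, their values must agree. A bar carries a five-tuple, which must satisfy its constraint and agree with its five columns.

Inner sides of the array pass on the position, the flags and the values. An outer side has color $\#$ if its flag is $1$. Otherwise, its color consists of its position along that side and the value of the port there, if there is one.

A correctly tiled array is called a *cell*. After stretching, a cell occupies $\lambda_{k+1}'\times\lambda_{k+1}''$ sites. Any tiling of a rectangle by circuit tiles is part of a regular grid of cells, and this grid is flush with every side of $\Lambda$ that the rectangle touches.

**Lemma 1:** The program $\Pi$ and the constants can be chosen so that these definitions are consistent, $100\le q_k\le Q_k$, and $q_k^2=O(2^{k/2})$.

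*Proof:* We use the fixed-point argument of [7]. Given any text $\Pi$, the circuit has $O(\nu_{k+1}^{2C_1})$ gates. Since $\nu_{k+1}\le2\nu_k$, the drawing fits in the array when $k_0$ is large.

The inputs of a gate in a computation table can be found from its index by arithmetic on indices. The same is therefore true of the segments through a given position, and of their labels. Checking a work tile also requires only arithmetic on numbers with $O(\nu_k^2)$ bits.

Hence membership in $\hat\Theta_k$, and the colors, can be computed from $k$ and the text $\Pi$ in $\nu_k^{C_0}$ steps. Here $C_0$ is an absolute constant, provided that $k_0$ is large compared with $C_1$ and $C_2$ and that $|\Pi|\le\nu_0$. By the recursion theorem, there is a program that applies this procedure to its own text. It has length $O(\log k_0)$, and the overhead is polynomial in this length. Take $C_1=C_0+1$, then $C_2=12C_1$, and finally $k_0$ large. ∎

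From now on, constants in $O(\cdot)$ may depend on this construction, but not on $k$, $M$, $N$ or $\sigma$.

**Lemma 2:** For each $k$, the following hold.

(a) Every cell encodes a tile of $\hat\Theta_{k+1}$, and every tile is encoded by the same number $\Delta$ of cells.

(b) In a uniformly random cell encoding a given tile, the ports of the four sides are independent. Those of each side are uniform over the $\mu=9^{\nu_{k+1}^3}$ sharings of its color. In particular, $\Delta\ge\mu^4$.

(c) Let $\bar C$ consist of a cell $C$ and those of its eight neighbors that lie in $\Lambda$. Fix the tiles around $\bar C$, and draw a compatible tiling of $\bar C$ uniformly at random. Then the law of any $2\times2$ window of blocks that meets $C$ depends only on the position of the window relative to $C$ and on the flags of the cells of $\bar C$.

*Proof:* A cell encoding a given tile is specified by one of nine sharings for each wire and one of two signs $e$ for each test. This proves (a) and (b).

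For (c), condition on the tiles encoded in $\bar C$. By (b), every choice of the ports of $C$ has the same number of completions in the other cells. Thus $C$ is a uniformly random encoding of its tile.

A window meets at most one used row and one used column, and at most one segment or bar in each. Outside $C$, it sees only positions, flags and ports of $C$. It therefore reveals either at most two variables of $C$, or the variables of a single constraint.

Any two of the three vectors of shares are uniform and independent of the signs, whatever tile is encoded. This covers any two variables, and each of the first three constraints in (5). For the fourth, the pair $(v^1,v^2)$ is uniform and independent of $e$, because $\alpha$ is nonconstant. Also, $v^1+v^2+v^3=e\,\alpha(y)$ is a uniform sign. Hence $(v^1,v^2,v^3)$ is uniform over the triples with nonzero sum. ∎

**The GRF.** Let $E=X_0\cup\{0\}$, where the value $0$ has color $\#$ on all sides. Call a left or upper neighbor $h'$ of $h$ *compatible* with $h$ if their facing colors agree and either that color is not $\#$ or $h'=0$. Let $U_v(\mathbf h)$ be the number of the following events at the site $v$:

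- $h_v=0$;
- the left neighbor is incompatible;
- the upper neighbor is incompatible;
- $v$ is in the last column and its right color is not $\#$;
- $v$ is in the last row and its bottom color is not $\#$.

Then $\sum_vU_v=0$ exactly when $\mathbf h$ is a tiling of $\Lambda$.

The last two terms can be written homogeneously. If $\chi(h)$ indicates that the right color of $h$ is not $\#$, then $\chi(h_{iN})=\sum_j(\chi(h_{ij})-\chi(h_{i,j-1}))$. The last row is treated likewise. Therefore

$$\sum_vU_v(\mathbf h)=\sum_{(i,j)\in\Lambda}u(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1})$$

for a fixed integer-valued function $u$ with only nearest-neighbor terms. This is the function $u$ in (2).

## 4. RENORMALIZATION OF THE PARTITION FUNCTION

Define the distance

$$d_k\big((i,j),(i',j')\big)=\max\{|i-i'|/\lambda_k',\ |j-j'|/\lambda_k''\},$$

and let $B_k(F,r)$ be the set of sites of $\Lambda$ within distance $r$ of $F$. A *defect* at a site $p$ removes the *hole* $B_k(p,12)$, which is smaller than a block in both directions. The *clusters* of a set $F$ of defects are its components when points at distance at most $40$ are joined. We write $\mathcal T_k(F)$ for the set of tilings of $\Lambda\setminus B_k(F,12)$ by $X_k$.

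**Lemma 3:** Suppose that $\Lambda$ is at least three blocks high and wide, and let $W\subseteq\Lambda$ be a rectangle containing $B_k(p,200)$. Every tiling of $W\setminus B_k(p,12)$ by $X_k$ extends uniquely to $W$.

*Proof:* The tiled region is connected, so it determines one grid of blocks. This grid is flush with every side of $\Lambda$ that $W$ touches. A block meeting the hole retains a full row and a full column. What remains of it is thus connected and determines one tile. Each side of the block also retains a position at which its matching or border condition has been checked. ∎

Let $\kappa_k\ge2$ be the maximum of $|X_k|$, of $\lambda_{k+1}'\lambda_{k+1}''$, and of the number of circuit tilings of a rectangle no larger than a cell. Such a rectangle meets at most four cells. Its tiling is determined by the offset of the grid, the flags, and the values of $O(q_k^2)$ segments and bars. Since $\log\lambda_{k+1}''=O(\nu_k)$, Lemma 1 gives

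$$\log\kappa_k=O(2^{k/2}).\tag{6}$$

Partition $\Lambda$ into fixed *boxes* of the size of a cell, truncated at the border. The *rim* of $F$ is the set of sites outside the holes that are adjacent to a hole. A row of sites is *intact* if it meets no hole.

**Lemma 4:** Let $|F|=m$, and let $x$ range over $\mathcal T_k(F)$.

(a) There are at most $\kappa_k^{8m}$ possibilities for $x$ on the rim.

(b) Within a union of $n$ boxes, there are at most $(2\kappa_k)^{n+12m}$ possibilities for the set of circuit sites together with their values.

(c) The values at the work sites are determined by the set of these sites, the values on the rim, and the header, row position and bit of each intact row of work sites.

*Proof:* (a) The holes are congruent rectangles, intersected with $\Lambda$. Hence the part of the rim along one side of one hole is an interval. It is shorter than a block, so its two end values determine it.

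(b) Scan a box from top to bottom, and follow the maximal hole-free intervals of the current row. The start of a hole creates at most two new intervals. The end of a hole creates at most one, because all holes have the same width. Each hole meets at most four boxes, so the hole-free part of the $n$ boxes splits into at most $n+12m$ rectangles. Each rectangle contains tiles of only one kind.

(c) A maximal horizontal run of work sites either ends on the rim or is an intact row. Thus the header, coordinates and bit are known at every work site. To recover the symbols and states, process the columns of sites from left to right, and each vertical run in the direction of its sweep. A site adjacent to a hole is already known. Any other site is determined by its left neighbor and its predecessor in the sweep, with the initial conditions of the machine used at the border. ∎

A weight $\rho(\gamma,x)$ is *local at level $k$* if it is determined by the cluster $\gamma$, the set $B_k(\gamma,16)$, and the restriction of $x$ to this set, and if it is unchanged when these are translated together.

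**Theorem 4:** There are $T_0,\eta>0$ such that the following holds for every $\sigma\in\mathcal O$ and $k\ge0$. There is a function $\phi_k(M,N)$, affine in each variable separately, and there are real weights $\rho_k$, local at level $k$, with $|\rho_k(\gamma,x)|\le\exp(-2^k|\gamma|)$, such that

$$Z(M,N)=e^{\phi_k(M,N)}\sum_{F\subseteq\Lambda}\ \sum_{x\in\mathcal T_k(F)}\ \prod_{\gamma\text{ cluster of }F}\rho_k(\gamma,x)\tag{7}$$

whenever $M\ge10\lambda_k'$ and $N\ge10\lambda_k''$.

*Proof:* We prove (7) by induction, with $|\rho_k(\gamma,x)|\le\epsilon_k^{|\gamma|}$. The numbers $\epsilon_k<1$ are chosen in Step 5.

For $k=0$, write

$$A(\mathbf h)=\prod_v e^{-U_v/T+\psi_v}=\prod_v\big(\mathbf 1[U_v=0]+\delta_v\big),$$

where $\psi_v$ is the value of $\psi$ at $v$. Then $|\delta_v|\le\delta_*:=\max\{e^\eta-1,\ e^{\eta-1/T_0}\}$. Expand the product, and let $F$ be the set of sites at which $\delta_v$ is chosen. In a nonzero term, $\mathbf h$ is a tiling outside the holes. The sum over the values inside the holes factors over the clusters. This gives (7) with $\phi_0=0$ and $|\rho_0|\le(R^{625}\delta_*)^{|\gamma|}$. Any prescribed $\epsilon_0>0$ is thus attained by taking $T_0$ and $\eta$ small.

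Now assume (7) at level $k$, and let $M\ge10\lambda_{k+1}'$ and $N\ge10\lambda_{k+1}''$. In the rest of the proof, distances and balls refer to $d_{k+1}$ unless marked otherwise. A cell has diameter less than $1$, and a $d_k$-distance of $40$ is less than $0.01$. A horizontal run of work sites is at most half a cell long.

*Step 1: Counterterms.* The *type* of a site records, for each side of $\Lambda$, how many whole cell lengths separate the site from that side, capped at two. Consider a cell $C$ whose grid is flush with all sides of $\Lambda$ closer than two cell lengths. All its sites have the same type, and this type determines the flags in $\bar C$.

Average $\rho_k(\{p\},x)$ over a uniform site $p\in C$ and over the random tiling of Lemma 2(c). The set $B_k(p,16)$ lies in a $2\times2$ window of blocks. By that lemma and by locality, the average depends only on the type. Denote it by $c(v)$ for sites $v$ of this type, and put $c(v)=0$ if no such tiling exists. Then $|c(v)|\le\epsilon_k$, and $\sum_v\log(1-c(v))$ is affine in each of $M$ and $N$.

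Multiply the double sum in (7) by $\prod_v(1-c(v))$ and expand. A term is now specified by a tiling $x$ and a set $\mathcal P$ of marked points. A point is marked either as a defect, or as a *counterterm*, which has weight $-c(v)$ and no hole. One site may carry one point of each kind.

*Step 2: Cancellation.* Call $p\in\mathcal P$ *lonely* if no other point is within distance $4$. By Lemma 3, $x$ then extends uniquely to a tiling of $B(p,3.5)$. This rectangle is too wide for work tiles, so $p$ lies in a well-defined cell $C(p)$, of the kind considered in Step 1.

The *anchor* of a lonely point is the top left site of its cell. Any other point is its own anchor. Call a lonely point *removable* if its anchor is at distance greater than $6$ from all other anchors.

Consider a term with a removable point, and let $p$ be the one with the lexicographically first anchor. Put $C=C(p)$. Every site of $C$ is at distance greater than $4$ from all other points. We may therefore move $p$ within $C$, change its mark, and retile $\bar C$. None of this changes an anchor, the status of a point, or the weight of another cluster.

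These operations partition the terms with a removable point into classes. By Lemma 3, the sum over one class is a common factor times

$$\sum_{\tilde x}\ \sum_{p\in C}\big(\rho_k(\{p\},\tilde x)-c(p)\big),$$

where $\tilde x$ runs over the tilings of $\bar C$ compatible with its surroundings. This vanishes by the definition of $c$. We may thus discard all terms that have a removable point.

*Step 3: New defects and decoding.* In a remaining term, join points of $\mathcal P$ at distance at most $8$. The resulting graph has no isolated vertex. Each component has a dominating set containing at most half of its points, namely the smaller color class of a spanning tree. In each component, choose the lexicographically first dominating set of minimum size. Let $F'$ be the set of chosen sites.

The chosen sites of one component are connected by steps of length at most $24$, so they lie in one cluster $\gamma'$ of $F'$ at level $k+1$. Consequently, $\mathcal P$ splits into parts $\mathcal P_{\gamma'}$ with

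$$\mathcal P_{\gamma'}\subseteq B(\gamma',8),\qquad|\mathcal P_{\gamma'}|\ge2|\gamma'|.\tag{8}$$

Different clusters are more than $40$ apart. Hence the choice of $F'$, and the absence of removable points, are conditions on each part separately.

Let $H'=B(F',12)$. For $v\notin H'$, the rectangle $B(v,3)$ contains no old hole, so $v$ lies in a complete cell of $x$. Let $x'(v)$ consist of the tile encoded by this cell and the position of $v$ in it. Adjacent cells have equal ports on their common side, and their flags agree with the border. Thus $x'\in\mathcal T_{k+1}(F')$.

*Step 4: Factorization.* Fix $F'$ and $x'\in\mathcal T_{k+1}(F')$. We sum over all terms that produce this pair.

Each value $x'(v)$ designates a rectangle of the size of a cell. Call it *free* if it lies in $\Lambda\setminus H'$ and $x'$ on it is the stretch of one tile. Free rectangles are disjoint, and two that share part of a side share the whole side. They cover every site at distance greater than $13$ from $F'$. Their complement $V$ therefore splits into separated sets $V_{\gamma'}\subseteq B(\gamma',13)$.

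The tiling $x$ decodes to $x'$ exactly when every designated rectangle is a cell of $x$ encoding the designated tile. Distinct cells of $x$ cannot overlap. For the rectangles that are not free, this is therefore the condition that they lie in the relevant $V_{\gamma'}$ and are correctly tiled there.

Fix $x$ on $V$. It can be completed over the free rectangles exactly when each of their sides facing $V$ is presented with an aligned sharing of the correct color. This again is a separate condition for each $\gamma'$.

Let $n_c$ be the number of free rectangles. Let $n_b$ and $n_V$ be the numbers of their sides that lie on the border and that face $V$, respectively. There are $(4n_c-n_b+n_V)/2$ distinct sides off the border, and each prescribes one sharing. By Lemma 2(a) and (b), the number of completions is

$$(\Delta/\mu^2)^{n_c}\,\mu^{n_b/2}\,\mu^{-n_V/2}.\tag{9}$$

Here

$$n_c=\frac{MN-|V|}{\lambda_{k+1}'\lambda_{k+1}''},\qquad n_b=\frac{2M}{\lambda_{k+1}'}+\frac{2N}{\lambda_{k+1}''}-s(V),$$

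where $s(V)$ is the length of the border along $V$, measured in cell sides. Thus (9) is the product of two kinds of factors. The first is a global factor whose logarithm is affine in each of $M$ and $N$. The second is one factor for each $\gamma'$, which is at most $1$ because $\Delta\ge\mu^4$.

Absorb the global factor and $\prod_v(1-c(v))^{-1}$ into $e^{\phi_{k+1}}$. Define $\rho_{k+1}(\gamma',x')$ as the factor belonging to $\gamma'$, times the sum of the old weights over all $\mathcal P_{\gamma'}$ and all $x$ on $V_{\gamma'}$ that satisfy the conditions above. These conditions involve only $B(\gamma',16)$ and commute with translations. We have obtained (7) at level $k+1$, with local weights.

*Step 5: Bounds.* Let $n=|\gamma'|$, and consider parts with $m\ge2n$ points. By (8), their number is at most

$$\binom{578\,n\,\kappa_k}{m}\le(289\,e\,\kappa_k)^m.$$

For each part, extend $x$ from $V_{\gamma'}$ over the neighboring free rectangles, and apply the local counts of Lemma 4 to the $O(n)$ boxes meeting $V_{\gamma'}$. There is no intact row of work sites, since $\Lambda$ is too wide. Hence there are at most $\kappa_k^{O(m)}$ choices of $x$ on $V_{\gamma'}$. Each has old weight at most $\epsilon_k^m$ in absolute value.

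By (6), there is a constant $C_3>0$ such that, with $K_k=\exp(C_32^{k/2})$,

$$|\rho_{k+1}(\gamma',x')|\le\sum_{m\ge2n}(K_k\epsilon_k)^m\le(2K_k^2\epsilon_k^2)^n,$$

provided that $K_k\epsilon_k\le1/2$. Take

$$\epsilon_k=\exp\big(-2^k-(4C_3+2)2^{k/2}\big).$$

Then $K_k\epsilon_k\le e^{-1}$. Also $2K_k^2\epsilon_k^2\le\epsilon_{k+1}$, because $\log2+2C_3\le(2-\sqrt2)(4C_3+2)$. This completes the induction. ∎

## 5. PARTITION FUNCTION ESTIMATION AS A COUNTING PROBLEM

We stop the renormalization at a level where the grid is too narrow to contain a cell. The work tiles then dominate the partition function.

**Lemma 5:** For all sufficiently large $k$, every header $(a,b)$ of level $k$, and every $\sigma\in\mathcal O$, the grid with $M=a\ell_k'$ and $N=b\ell_k''$ satisfies

$$Z(M,N)=e^{\phi_k(M,N)}f(a,b)(1+\xi),\qquad|\xi|\le\exp(-2^{k-1}).\tag{10}$$

*Proof:* Since $b<Q_k$, an intact row cannot consist of circuit tiles. It consists of work tiles with the true width $b$ and the true column coordinates. In particular, the term $F=\emptyset$ of (7) equals $f(a,b)$.

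Let $|F|=m\ge1$. We claim that

$$|\mathcal T_k(F)|\le f(a,b)\,\kappa_k^{O(m)}.\tag{11}$$

Circuit sites occur only in rows that meet a hole. As $\Lambda$ is narrower than a box, these rows are covered by $2m$ boxes. By Lemma 4, it remains to count the possible headers, row positions and bits of the intact rows. If there are no intact rows, there is nothing to count. Otherwise, put $t=\lfloor\sqrt b\rfloor$ and distinguish two cases.

Suppose that $m<t/2$. There are at least $t$ complete rounds, and a hole meets at most two of the corresponding vertical strips. Hence one strip is free of holes. It is crossed by an intact row and extends from the top border to the bottom border. It is therefore a correct round with header $(a,b)$, and it carries one of the $f(a,b)$ accepted strings. All intact rows cross this strip, so their data are determined.

Suppose that $m\ge t/2$. Link two consecutive intact rows if some column of sites is free of holes between them. Linked rows have the same header and consistent row positions, and their bits agree if they lie in the same row of blocks. If two consecutive intact rows are not linked, then at least $b$ holes lie between them. The intact rows thus form at most $1+m/b$ chains. Each chain is determined by one site value and at most $t$ bits. This gives at most $(\kappa_k2^t)^{1+m/b}\le\kappa_k^{O(m)}$ possibilities, and (11) follows.

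By Theorem 4 and (11),

$$|\xi|\le\sum_{m\ge1}\big(MN\,\kappa_k^{O(1)}e^{-2^k}\big)^m.$$

Since $\log(MN)=O(\nu_k^2)=O(2^{k/2})$, the bound (10) follows from (6). ∎

*Proof of Theorem 1:* For fixed $\mathcal M$ and large $J$, the standard universal simulation lets $\mathcal U$ run in $O(S)$ tape cells and at most $J^4$ sweeps. The triple $(\mathcal M,z,p)$ has a self-delimiting description of length $4\log_2J+O(1)$. We can therefore choose $b\in[J^8,2J^8]$, divisible by $4$, that encodes this triple. For all $a$ at least a suitable constant multiple of $S$,

$$f(a,b)=1+g,\qquad f(a,b+r)=1\quad(r=1,2,3).$$

Let $k$ be the least level with $2^{\nu_k}\ge b+3$. Then $\nu_k\le2\log_2(b+3)$ and $k=O(\log\log J)$. By (4),

$$\ell_k'=2^{O(k^2)},\qquad\ell_k''=2^{O(\nu_k)}=J^{O(1)},$$

with constants independent of $\mathcal M$.

Put $N_r=(b+r)\ell_k''$ and $M_r=a_r\ell_k'$. For thin grids, let all $a_r$ equal the same constant multiple of $S$. For square grids, let $a_r=(b+r)\ell_k''/\ell_k'$, which is an integer because all scales are powers of two. In both cases, $(a_r,b+r)$ is a header when $J$ is large, and the stated size bounds hold.

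The quantity $\phi_k(M_r,N_r)$ is a polynomial in $r$ of degree at most two. Its third difference vanishes, so it cancels from the left side of (3). Finally, $2^k\ge(2^{-k_0}\nu_k)^{C_2}$ with $C_2\ge12$ and $\nu_k\ge\log_2J$. The errors in (10) therefore combine to at most $1/J$. ∎

In the remaining proofs, we repeat each estimate a constant number of times and take the median, so that all four estimates succeed together with probability at least $3/4$.

*Proof of Theorem 2:* After clearing the denominators of a rational LTF, the partition function becomes a $\#\mathrm P_1$ function of an integer encoding $(M,N)$. Thus (b) implies (c). Clearly, (c) implies (a).

Assume (a) with $c=1/(10c_0)$, and let $g\in\#\mathrm P_1$. Consider a machine that checks $r$ witnesses for the input $n$, each followed by one ignored bit. It accepts $(2g(n))^r$ strings. If $r$ exceeds a suitable polynomial in $n$, Theorem 1 applies with $z=(n,r)$ and $S=J=r^5$. Using square grids, we estimate $1+(2g(n))^r$ within a factor $2e^{8\sqrt r}$.

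For large $r$, this distinguishes $g(n)=0$ from $g(n)\ge1$. In the latter case, the $r$-th root of the estimate is $2g(n)(1+O(r^{-1/2}))$. Taking also $r$ at least a constant multiple of $\varepsilon^{-2}$ gives an FPRAS, which proves (b).

Finally, consider a language in NEXP. Pad an input of length $m$ to the binary expansion of an integer $n\le2^{\mathrm{poly}(m)}$ that exceeds the nondeterministic running time. The number of accepting computations is a $\#\mathrm P_1$ function of $n$. An FPRAS decides whether it vanishes, so (b) implies $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$. ∎

*Proof of Theorem 3:* Suppose that such an algorithm exists. Take a language in $\mathrm{NTIME}(2^m)$ and an input $z$ of length $m$, and put $n=2^m$. Let the witness consist of the $O(n)$ nondeterministic choices, followed by $n$ ignored bits. It can be verified in space $S=O(n)$ and in time $J$ polynomial in $n$. We have $g=0$ if $z$ is outside the language, and $g\ge2^n$ otherwise.

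The thin grids of Theorem 1 have $M_r\le n^{1+o(1)}$ and $N_r\le n^{O(1)}$. The algorithm therefore estimates $1+g$ within a factor $\exp(O(n^{1-2\delta/3}))$, in time $\exp(O(n^{1-2\delta/3}))$. This decides the language in randomized time $2^{2^{(1-\delta/2)m}}$ for large $m$, contrary to (H). ∎

*Proof of Corollary 1:* Suppose that $MND_{IS}(\pi,P)\le M^{1-\delta}$ whenever $M\le N$ and $M$ is large. The importance weight $A/P$ has mean $Z$ and relative second moment $\exp(MND_{IS}(\pi,P))$. By Chebyshev's inequality, the average of $O(\exp(M^{1-\delta}))$ independent weights estimates $Z$ within a factor $2$. Using the transfer matrix for bounded $M$, we contradict Theorem 3. ∎

## 6. CONCLUSIONS

We have shown that homogeneity and a fixed positive temperature do not by themselves make likelihood estimation tractable for planar GRF's. On an open set of local transfer functions, the problem is as hard as any approximate counting problem with unary input. Under hypothesis (H), neither importance sampling nor any other estimator can replace the transfer matrix exponent $M$ by $M^{1-\delta}$ on all grids.

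The reduction of Theorem 1 is unconditional, while the running-time lower bounds depend on the stated complexity assumptions. Our model has an enormous number of gray levels and uses a fixed boundary value. The results do not cover toroidal boundaries, familiar models such as the Ising and Potts fields, or estimators that are given exact samples from $\pi$ at no cost. It would be interesting to know how few gray levels suffice, and whether the exponent of Theorem 3 remains optimal on square grids.
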